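# A Converse to Monotone Comparative Statics in the Calvert-Wittman Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodríguez and Zambrano showed that, when policy-motivated candidates can commit and two single-crossing conditions hold, the expected policy in the lowest and the highest equilibria rises with the candidates' ideal policies. We prove a converse. Fix any belief about the median voter with a smooth positive density, and any compact convex set of pairs of distinct ideal policies. Every smooth function on this set that has positive partial derivatives and lies strictly between the ideal policies is exactly the expected policy of the unique pure equilibrium, for some smooth, strictly concave payoff function satisfying both conditions. Hence a finite set of distinct expected policies can come from the highest (or lowest) equilibria if and only if it is monotone and lies strictly between the ideal policies. Without an equilibrium selection, even monotonicity is lost. A further restriction appears if payoffs depend only on distance.

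## 1 Introduction

In the model of Wittman (1977) and Calvert (1985), two candidates who care about policy commit to platforms before learning where the median voter is. In the citizen-candidate models of Osborne and Slivinski (1996) and Besley and Coate (1997), promises do not bind and the winner enacts her ideal policy. Rodríguez and Zambrano (2021) proposed telling these accounts apart by means of the *indirect expected policy function*, which assigns to each pair of ideal policies the policy expected in equilibrium. Under their assumptions this function is monotone at the extreme equilibria when candidates can commit. When they cannot, it may slope downward.

Is a sign all that commitment predicts about this function? One might expect much more. The model contains a median voter, whose pull should keep policy near the center. Each candidate also evaluates her own platform and her opponent's with the same concave payoff function, which ties together her behavior in different elections. Either feature might yield a stronger test.

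We show that neither does. Fix beliefs with a smooth positive density. On any compact convex set of pairs of distinct ideal policies, every smooth function with positive partial derivatives that lies strictly between the ideal policies is the indirect expected policy function of a model with commitment (Theorem 2). That model satisfies all the assumptions of Rodríguez and Zambrano and has a unique pure equilibrium at each of these pairs. For example, the expected policy can be 99 percent of the left candidate's ideal policy plus 1 percent of the right candidate's, wherever the median voter is believed to be. This result follows from one that prescribes the entire set of equilibrium expected policies (Theorem 1).

The question is modeled on that of Sonnenschein (1973), Mantel (1974) and Debreu (1974) about excess demand. Our restriction to compact sets parallels Debreu's restriction to prices bounded away from zero. The corollaries on equilibrium sets and finite data follow the questions of Mas-Colell (1977) and Brown and Matzkin (1996). In politics, Degan and Merlo (2009) and Kalandrakis (2010) study the testable content of voters' choices.

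Closer to us, Echenique (2004) and Lazzati, Quah and Shirai (2025) study the content of strategic complementarity in general games, where preferences over action profiles can be chosen freely subject to order conditions. That freedom is absent here, since payoffs must be expected utilities over an electoral lottery with given odds. The game is also Farber's (1980) model of final-offer arbitration. Farber and Wittman (1986) showed how risk aversion moves the offers, and Kong, Silveira and Tang recover risk attitudes from offers and awards in a structural model. We know of no earlier converse to the comparative statics in either reading of the game.

The intuition builds on Farber's observation that the more risk-averse side concedes more. A very risk-averse candidate stays close to her opponent, at a distance determined mainly by her risk aversion. If one candidate wants a smaller distance than the other, both platforms drift toward the latter's side, and they stop where the two desired distances agree. Single crossing limits how risk aversion varies with the ideal policy, but says little about how it varies along the policy space. The stopping point can therefore be placed at will. The difficulty is to do this exactly, at a continuum of elections, with one payoff function. This requires solving an equation with an advanced argument and showing that the solution remains concave and log supermodular.

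Section 2 states the results and Section 3 concludes. The proofs follow the references.

## 2 Setting

The policy space is $T=[0,1]$, and "smooth" means $C^\infty$. Candidates $l$ and $r$ have ideal policies $\mathbf t=(t_l,t_r)$ in
$$\mathcal T=\{(t_l,t_r):0\le t_l<t_r\le1\}.$$
Pairs are ordered coordinatewise. A candidate with ideal policy $t$ obtains $u(x,t)$ from policy $x$, where $u(\cdot,t)$ is strictly concave and is maximized at $t$.

The candidates believe that the median voter has distribution $F$. **Throughout, $F$ is fixed and has a density $f$ that is smooth and positive on $T$.** We denote its median by $\mu$.

Let $x$ and $y$ be the platforms of $l$ and $r$, and write $m=(x+y)/2$. The probability $P(x,y)$ that $l$ wins is $F(m)$ if $x<y$, is $1/2$ if $x=y$, and is $1-F(m)$ if $x>y$. Expected payoffs and the expected policy are
$$U_t(x,y)=P\,u(x,t)+(1-P)\,u(y,t),\qquad \pi(x,y)=Px+(1-P)y.$$

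The following assumptions are those of Rodríguez and Zambrano.

**Assumption (Strict Single Crossing Property, SSCP).** If $t\le x<x'<y<y'\le t'$, then
$$U_t(x',y)\ge U_t(x,y)\ \Rightarrow\ U_t(x',y')>U_t(x,y'),$$
$$U_{t'}(x',y)\ge U_{t'}(x',y')\ \Rightarrow\ U_{t'}(x,y)>U_{t'}(x,y').$$

**Assumption (Strict Log Supermodularity, SLS).** If $t<t'\le x<x'<y$ or $y<x<x'\le t<t'$, then
$$\frac{u(x',t')-u(y,t')}{u(x,t')-u(y,t')}>\frac{u(x',t)-u(y,t)}{u(x,t)-u(y,t)}.$$

We call a payoff function $u$ *admissible* if it is smooth on $T^2$ and satisfies SSCP and SLS.

### 2.1 A model with commitment

The candidates choose platforms simultaneously. Equilibrium always means Nash equilibrium in pure strategies. Let $E(\mathbf t)$ be the set of equilibria and let $Z(\mathbf t)=\pi(E(\mathbf t))$ be the set of their expected policies.

We use three facts from Rodríguez and Zambrano (2021).

* **(RZ1)** (Their Lemmas 1 and 2.) A best response of $l$ to $y>t_l$ lies in $[t_l,y)$, and a best response of $r$ to $x<t_r$ lies in $(x,t_r]$. Every equilibrium has $t_l\le x<y\le t_r$. In particular, $Z(\mathbf t)\subset(t_l,t_r)$.
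* **(RZ2)** (Their Theorem 2.) If $(x,y)$ is an equilibrium, then $\pi(x',y)>\pi(x,y)$ for all $x'>x$, and $\pi(x,y')<\pi(x,y)$ for all $y'<y$.
* **(RZ3)** (Their Proposition 2 and Corollary 1.) Under SSCP and SLS there are a lowest and a highest equilibrium. Their expected policies, $\underline\pi^*(\mathbf t)$ and $\overline\pi^*(\mathbf t)$, are nondecreasing in $\mathbf t$.

#### 2.1.1 The best responses that can arise

Our first result lets us prescribe how far candidate $l$ wants to stand from her opponent. It is stated in terms of her marginal loss $b=-u_x$ to the right of her ideal policy. For $t\le x<y$, her marginal gain from moderation, $\partial U_t/\partial x$, is
$$B(x,y,t)=\frac{f(m)}2\int_x^y b(s,t)\,ds-F(m)\,b(x,t).\tag{1}$$
Let $\lambda=\max_T|f'|/f$.

**Lemma 1.** *Let $G(z,t)$ be smooth and positive on $\mathbb R^2$ with $G_t<0$, and let $0<\delta<1$. For every sufficiently small $\eta>0$ there is a smooth function $b$ on $T^2$, zero for $x\le t$ and positive for $x>t$, such that:*

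1. *$b_x/b>\lambda/2$ for $x>t$.*
2. *$b_x/b$ is strictly increasing in $t\in[0,x)$.*
3. *For $t\le x<y\le1$, put $\Delta=y-x-\eta\,G(\pi(x,y),t)$. If $\Delta>0$, then $B>0$. If $x\ge t+\delta$, then $B$ and $\Delta$ have the same sign, zero included.*

The first property will deliver concavity and SSCP, and the second SLS. The third says that, away from her ideal policy, the candidate moderates until the distance between the platforms equals $\eta G$. No restriction is placed on how $G$ varies with the expected policy.

#### 2.1.2 The equilibria that can arise

One restriction holds for all equilibria, extreme or not.

**Proposition 1.** *Let $u$ be admissible. If $\mathbf t\le\mathbf t'$ and $\mathbf t\ne\mathbf t'$, then $Z(\mathbf t)$ and $Z(\mathbf t')$ are disjoint.*

Thus the pairs at which a given $z$ is an equilibrium expected policy form the graph of a strictly decreasing function, $t_r=\tau(z,t_l)$. The next result says that every smooth family of such curves occurs, subject to a boundary condition.

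**Theorem 1.** *Let $D\subset\mathcal T$ be compact. Let $\tau(z,t)$ be smooth on $\mathbb R^2$, with $\tau_t<0$ and*
$$\tau(t_l,t_l)<t_r<\tau(t_r,t_l)\qquad\text{for all }\mathbf t\in D.\tag{2}$$
*Then there is an admissible $u$ such that, for every $\mathbf t\in D$, the function $\pi$ maps $E(\mathbf t)$ one-to-one onto*
$$\{z\in(t_l,t_r):\tau(z,t_l)=t_r\}.$$

Curves with different values of $z$ are allowed to cross. Equilibrium selection is therefore essential to any test based on finitely many distinct expected policies.

**Corollary 1.** *(a) For any $\mathbf t\in\mathcal T$, every nonempty compact subset of $(t_l,t_r)$ equals $Z(\mathbf t)$ for some admissible $u$.*

*(b) Let $\mathbf t^1,\dots,\mathbf t^n\in\mathcal T$, and let $z^1,\dots,z^n$ be distinct numbers with $t_l^i<z^i<t_r^i$. Then some admissible $u$ has $z^i\in Z(\mathbf t^i)$ for every $i$.*

#### 2.1.3 The comparative statics that can arise

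We can now state the converse to (RZ3).

**Theorem 2.** *Let $D\subset\mathcal T$ be compact and convex. Let $\Pi$ be smooth on a neighborhood of $D$ in $\mathbb R^2$, and suppose that on $D$*
$$t_l<\Pi(\mathbf t)<t_r,\qquad\frac{\partial\Pi}{\partial t_l}>0,\qquad\frac{\partial\Pi}{\partial t_r}>0.$$
*Then there is an admissible $u$ such that, for every $\mathbf t\in D$, the game has a unique equilibrium and its expected policy is $\Pi(\mathbf t)$.*

The conditions on $\Pi$ do not mention $F$. Neither do those of the resulting test for finite data, so knowing the electorate does not help an observer reject the model.

**Corollary 2.** *Let $\mathbf t^1,\dots,\mathbf t^n\in\mathcal T$, and let $z^1,\dots,z^n$ be distinct numbers. The following are equivalent:*

*(a) Some admissible $u$ has $\overline\pi^*(\mathbf t^i)=z^i$ for every $i$.*

*(b) Some admissible $u$ has $\underline\pi^*(\mathbf t^i)=z^i$ for every $i$.*

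*(c) Some admissible $u$ has a unique equilibrium at every $\mathbf t^i$, with expected policy $z^i$.*

*(d) $t_l^i<z^i<t_r^i$ for every $i$, and $z^i<z^j$ whenever $i\ne j$ and $\mathbf t^i\le\mathbf t^j$.*

If an arbitrarily small error is allowed, we can drop smoothness of $\Pi$, the strict inequalities and the restriction to $D$.

**Corollary 3.** *Let $\Pi$ be continuous and nondecreasing on the closure of $\mathcal T$, with $t_l\le\Pi(\mathbf t)\le t_r$. For every $\varepsilon>0$ there is an admissible $u$ such that $|z-\Pi(\mathbf t)|\le\varepsilon$ for all $\mathbf t\in\mathcal T$ and all $z\in Z(\mathbf t)$.*

A stronger test of expected policies must therefore rest on stronger assumptions. A familiar one, satisfied by quadratic payoffs, is enough to give the median voter a role.

**Proposition 2.** *Suppose that $u$ is admissible and has the form $u(x,t)=-c(|x-t|)$. Then every $z\in Z(\mathbf t)$ satisfies*
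$$\operatorname{sign}(z-\mu)=\operatorname{sign}\left(\frac{t_l+t_r}2-\mu\right).$$

With such payoffs, the expected policy lies on the same side of the median as the ideal policy that is farther from it. This rules out $\Pi=0.99\,t_l+0.01\,t_r$ at every pair centered on $\mu$, although Theorem 2 allows it.

### 2.2 A model without commitment

Without commitment the winner enacts her ideal policy, so the expected policy is $\pi(t_l,t_r)$ for every $u$. Write $\bar t=(t_l+t_r)/2$ and $d=(t_r-t_l)/2$. The partial derivatives of this function are
$$F(\bar t)-d\,f(\bar t)\qquad\text{and}\qquad 1-F(\bar t)-d\,f(\bar t).\tag{3}$$
Where one of them is negative, the test of Rodríguez and Zambrano detects the lack of commitment. Where both are positive, the two models can generate identical expected policies.

**Corollary 4.** *Let $D\subset\mathcal T$ be compact and convex, and suppose both expressions in (3) are positive on $D$. There is an admissible $u$ for which, at every $\mathbf t\in D$, the model with commitment has a unique equilibrium and the same expected policy as the model without commitment.*

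For example, let $F$ be uniform. Then $\pi(t_l,t_r)=t_r-(t_r^2-t_l^2)/2$, with partial derivatives $t_l$ and $1-t_r$. The corollary applies to every compact convex set of pairs with $0<t_l<t_r<1$.

## 3 Conclusions

For beliefs with a smooth positive density and finite data without ties, the sign test of Rodríguez and Zambrano is complete. Together with the requirement that policy lie between the ideal policies, it exhausts what their assumptions imply about expected policy at the highest, or the lowest, equilibrium. The same conditions, in smooth and strict form, suffice for exact realization on compact convex sets of pairs. Our result for all of $\mathcal T$ at once is only approximate.

These results concern expected policies in a fixed electorate. The candidates we construct are very risk averse and their platforms are close together. Bounds on risk aversion, data on the platforms themselves, and variation in the electorate may all give additional tests, as the restriction to distance-based payoffs does in Proposition 2.

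## 4 References

Bellman, Richard and Kenneth Cooke (1963), *Differential-Difference Equations*. New York: Academic Press.

Besley, Timothy and Stephen Coate (1997), "An Economic Model of Representative Democracy," Quarterly Journal of Economics 112, 85-114.

Brown, Donald and Rosa Matzkin (1996), "Testable Restrictions on the Equilibrium Manifold," Econometrica 64, 1249-1262.

Calvert, Randall (1985), "Robustness of the Multidimensional Voting Model: Candidate Motivations, Uncertainty, and Convergence," American Journal of Political Science 29, 69-95.

Debreu, Gerard (1974), "Excess Demand Functions," Journal of Mathematical Economics 1, 15-21.

Degan, Arianna and Antonio Merlo (2009), "Do Voters Vote Ideologically?," Journal of Economic Theory 144, 1868-1894.

Echenique, Federico (2004), "A Characterization of Strategic Complementarities," Games and Economic Behavior 46, 325-347.

Farber, Henry (1980), "An Analysis of Final-Offer Arbitration," Journal of Conflict Resolution 24, 683-705.

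Kalandrakis, Tasos (2010), "Rationalizable Voting," Theoretical Economics 5, 93-125.

Kong, Yunmi, Bernardo Silveira and Xun Tang, "Risk and Information in Dispute Resolution: An Empirical Study of Arbitration," working paper.

Lazzati, Natalia, John Quah and Koji Shirai (2025), "An Ordinal Approach to the Empirical Analysis of Games with Monotone Best Responses," Quantitative Economics 16.

Mantel, Rolf (1974), "On the Characterization of Aggregate Excess Demand," Journal of Economic Theory 7, 348-353.

Mas-Colell, Andreu (1977), "On the Equilibrium Price Set of an Exchange Economy," Journal of Mathematical Economics 4, 117-126.

Osborne, Martin and Al Slivinski (1996), "A Model of Political Competition with Citizen-Candidates," Quarterly Journal of Economics 111, 65-96.

Rodríguez, Francisco and Eduardo Zambrano (2021), "Monotone Comparative Statics in the Calvert-Wittman Model," arXiv:2107.07910.

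Sonnenschein, Hugo (1973), "Do Walras' Identity and Continuity Characterize the Class of Community Excess Demand Functions?," Journal of Economic Theory 6, 345-354.

Wittman, Donald (1977), "Candidates with Policy Preferences: A Dynamic Model," Journal of Economic Theory 14, 180-189.

Wittman, Donald (1986), "Final-Offer Arbitration," Management Science 32, 1551-1561.

## 5 Proofs

The *mirror image* of the model replaces every policy $s$ by $1-s$, replaces $F$ by $\tilde F(s)=1-F(1-s)$, and exchanges the candidates. It turns $\pi$ into $1-\pi$. It also exchanges the two halves of SSCP and the two halves of SLS.

**Claim 1.** *Let $u$ be admissible. For $x<y$, the ratio*
$$R_t(x,y)=\frac{u(x,t)-u(y,t)}{-u_x(x,t)}$$
*is strictly increasing in $t\in[0,x)$. In every equilibrium, $t_l<x$ and $R_{t_l}(x,y)=2F(m)/f(m)$.*

*Proof.* Let $t<t'<x$. On $[t',1]$, both $-u(\cdot,t)$ and $-u(\cdot,t')$ are strictly increasing, so we may regard the second as a function of the first. By SLS, the slope of a chord of this function strictly increases with its left endpoint. The function is therefore strictly convex, and
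$$\frac{u(x,t')-u(y,t')}{u(x,t)-u(y,t)}>\frac{u_x(x,t')}{u_x(x,t)}.$$
This is $R_{t'}>R_t$.

We have $u_x(t,t)=0$ for interior $t$, and by continuity for all $t$. So (1) is positive at $x=t_l<y$. By (RZ1), an equilibrium has $t_l<x<y$, and its first-order condition is the stated equation. ∎

**Proposition 1.** *For admissible $u$, distinct ordered pairs $\mathbf t\le\mathbf t'$ share no equilibrium expected policy.*

*Proof.* Let $(x,y)\in E(\mathbf t)$ and $(x',y')\in E(\mathbf t')$. These profiles differ, by Claim 1 if $t_l<t_l'$ and by its mirror image if $t_r<t_r'$.

Suppose that $x'<x$ and $y<y'$. Then $t_l\le t_l'\le x'<x<y<y'$. Optimality of $x$ and SSCP give $U_{t_l}(x,y')>U_{t_l}(x',y')$, that is,
$$\frac{P(x,y')}{P(x',y')}\cdot\frac{u(x,t_l)-u(y',t_l)}{u(x',t_l)-u(y',t_l)}>1.$$
By SLS the same holds with $t_l'$ in place of $t_l$, which contradicts the optimality of $x'$. The mirror image of this argument excludes the case $x<x'$, $y'<y$.

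The two profiles are thus ordered. If $(x,y)\le(x',y')$, then (RZ2), applied once at each equilibrium, gives
$$\pi(x,y)\le\pi(x',y)\le\pi(x',y'),$$
with at least one strict inequality. If $(x',y')\le(x,y)$, exchange the two profiles. In both cases the expected policies differ. ∎

The next claim is the main step. It solves a candidate's first-order condition for her marginal loss. We use two standard devices: an exponential (WKB) expansion, and the method of steps for delay equations (Bellman and Cooke, 1963).

**Claim 2.** *Let $k$ be smooth and positive on $\mathbb R$, and let $\Gamma$ be smooth and positive on $[0,3]\times T\times[0,\eta_0]$. Put*
$$G(x,t)=\Gamma(x,t,0),\qquad Y=x+\eta\Gamma(x,t,\eta),\qquad L=\log(1/\eta).$$
*For all sufficiently small $\eta>0$ there is a smooth positive function $v$ on $[0,2]\times T$ such that*
$$v(x,t)=k\!\left(\frac{x+Y}2\right)\int_x^Yv(s,t)\,ds\qquad\text{for }(x,t)\in T^2.\tag{4}$$
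*Moreover, $A=v_x/v$ satisfies, uniformly on $[0,2]\times T$ as $\eta\to0$,*
$$\frac\eta LA\to\frac1G,\qquad\frac\eta LA_t\to-\frac{G_t}{G^2}.\tag{5}$$

*Proof.* Write $\kappa=k(x+\eta\Gamma/2)$. Constants below do not depend on $\eta$.

*Step 1: An approximate solution.* For the moment, treat $\theta=(\theta_1,\theta_2)$ as a small parameter independent of $\eta$. For a positive function $Q$ on $[0,3]\times T$, and for $x\le2$, define
$$\mathcal E=\int_0^{\Gamma(x,t,\eta)}Q(x+\eta s,t)\,ds-1-\theta_2-\theta_1\log\left(\eta\theta_1+\frac{Q(x,t)}\kappa\right).$$
We choose $Q=\sum_{j=0}^{11}\eta^jQ_j(x,t,\theta)$ so that the Taylor coefficients of $\mathcal E$ in $\eta$ vanish through order eleven.

At order zero we need
$$GQ_0-1-\theta_2-\theta_1\log\big(Q_0/k(x)\big)=0.$$
When $\theta=0$ the solution is $1/G$. By the implicit function theorem and compactness, there is a smooth positive solution on $[0,3]\times T$ for all $\theta$ in a closed ball around zero, with $G-\theta_1/Q_0>0$.

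For $j\ge1$, the coefficient of $\eta^j$ is $(G-\theta_1/Q_0)Q_j$ plus a smooth expression in $x,t,\theta$, the functions $Q_0,\dots,Q_{j-1}$ and their $x$-derivatives. Setting it to zero defines a smooth $Q_j$ on the same domain. By Taylor's theorem, $\mathcal E$ and its derivatives in $(x,t)$ of order at most two are then $O(\eta^{12})$, uniformly in $\theta$.

Now set $\theta_1=1/L$ and $\theta_2=(\log L)/L$. As $\eta\to0$, we have $Q\to1/G$ in $C^2([0,3]\times T)$. Define
$$p=\frac L\eta Q,\qquad\psi(x,t)=\int_0^xp(s,t)\,ds,\qquad w=pe^{\psi}=(e^\psi)_x.$$
The definition of $\mathcal E$ becomes
$$\psi(Y,t)-\psi(x,t)=\log(1+p/\kappa)+L\mathcal E.\tag{6}$$
It follows that
$$\kappa\int_x^Yw(s,t)\,ds=(1+\xi)\,w(x,t),\qquad\xi=(1+\kappa/p)(e^{L\mathcal E}-1).\tag{7}$$
Here $\xi=O(\eta^{11})$ in $C^2([0,2]\times T)$. Also, $w_x/w=p+Q_x/Q>0$ for small $\eta$.

*Step 2: An exact solution.* For $x\le7/4$ define the averaging operator
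$$(M\phi)(x,t)=\int_x^YK(x,s,t)\,\phi(s,t)\,ds,\qquad K(x,s,t)=\frac{w(s,t)}{\int_x^Yw(s',t)\,ds'}.$$
Fix a smooth function $\chi(x)$ equal to one on $[0,1]$ and to zero on $[3/2,2]$, and let $q=\chi\xi$. We seek a function $\rho$ on $[0,2]\times T$ with
$$\rho=1\quad\text{for }x\ge3/2,\qquad\rho=(1+q)M\rho\quad\text{for }x\le7/4.\tag{8}$$
These requirements agree on their overlap, where $q=0$.

In terms of $I(x,t)=\int_x^2\rho w\,ds$, the second requirement reads
$$-I_x(x,t)=a(x,t)\big[I(x,t)-I(Y,t)\big],\qquad a=\frac{(1+q)\,w}{\int_x^Yw\,ds}.$$
Suppose a smooth solution is known for $x\ge x_0$, as it is when $x_0=3/2$. Then $I(Y,t)$ is a known smooth function for $\max\{0,x_0-\eta\min\Gamma\}\le x\le7/4$. On that range the equation is a linear ordinary differential equation with smooth dependence on $t$. Its solution backward from $x=7/4$ agrees with the known one on $[x_0,7/4]$, by uniqueness, and extends it smoothly. Finitely many such steps give a smooth solution of (8).

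Let $v=\rho w$. For $x\le1$, equations (7) and (8) give
$$\kappa\int_x^Yv\,ds=(1+\xi)\,w\,M\rho=v,$$
which is (4).

*Step 3: Estimates for $M$.* Let $\|\cdot\|$ be the supremum norm on $[0,2]\times T$. If $\phi$ is continuous and vanishes for $x\ge3/2$, then
$$\|\phi\|\le C\eta^{-1}\sup_{x\le3/2,\ t\in T}|\phi-M\phi|.\tag{9}$$
To see this, note that $K(x,\cdot,t)$ is an increasing probability density on $[x,Y]$. Its mean is thus at least $x+\gamma\eta$, where $\gamma=\frac12\min\Gamma$. Take any $H>\sup|\phi-M\phi|/(\gamma\eta)$ and put $\phi^*=\phi-H(2-x)$. Then $\phi^*<M\phi^*$ for $x\le3/2$. So $\phi^*$ attains its maximum where $x>3/2$, and there it is nonpositive. Hence $\phi\le2H$. Applying the same argument to $-\phi$ proves (9).

Next, (7) gives
$$K=\frac\kappa{1+\xi}\cdot\frac{w(s,t)}{w(x,t)}.$$
By (6), this is $O(L/\eta)$ for $x\le s\le Y$. The first and second derivatives of $\log w=\log p+\psi$ are also $O(L/\eta)$. Therefore $K$ and its partial derivatives of order at most two are $O((L/\eta)^3)=O(\eta^{-4})$. The derivatives of $Y$ are bounded.

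For smooth $\phi$, Leibniz's rule gives $(M\phi)_t=M(\phi_t)+N\phi$, where
$$N\phi=Y_t\,K(x,Y,t)\,\phi(Y,t)+\int_x^YK_t\,\phi\,ds.$$
It also gives
$$|(M\phi)_x|+|N\phi|\le C\eta^{-4}\|\phi\|,\qquad|(N\phi)_x|\le C\eta^{-4}\big(\|\phi\|+\|\phi_x\|\big).\tag{10}$$

*Step 4: The correction is small.* Let $\phi=\rho-1$. This function vanishes for $x\ge3/2$, and for $x\le7/4$ it satisfies
$$\phi=(1+q)M\phi+q.$$
By (9), $\|\phi\|\le C\eta^{10}(1+\|\phi\|)$, so $\|\phi\|=O(\eta^{10})$. Differentiating the equation in $x$ and using (10) gives $\|\phi_x\|=O(\eta^6)$. Differentiating it in $t$ gives
$$\phi_t=(1+q)\big(M(\phi_t)+N\phi\big)+q_t(1+M\phi).\tag{11}$$
Hence $|\phi_t-M(\phi_t)|\le C(\eta^{11}\|\phi_t\|+\eta^6)$, and (9) yields $\|\phi_t\|=O(\eta^5)$. Finally, we differentiate (11) in $x$ and apply (10) to $\phi$ and to $\phi_t$. This gives $\|\phi_{xt}\|=O(\eta)$.

Thus $\rho>0$ for small $\eta$. Since $A=p+(\log Q)_x+(\log\rho)_x$, we obtain
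$$A=\frac L\eta Q+O(1),\qquad A_t=\frac L\eta Q_t+O(1).$$
This proves (5). ∎

**Lemma 1.** *For $G>0$ with $G_t<0$, and for small $\eta$, there is a marginal loss $b$ with properties 1-3.*

*Proof.* Extend $F$ smoothly to $\mathbb R$ in any way, and let $\hat\pi(x,y)=y-(y-x)F(m)$. This agrees with $\pi$ when $0\le x<y\le1$. By the implicit function theorem, the equation
$$\Gamma=G\big(\hat\pi(x,x+\eta\Gamma),t\big)$$
has a smooth positive solution on $[0,3]\times T\times[0,\eta_0]$ for some $\eta_0>0$, with $\Gamma(x,t,0)=G(x,t)$.

Choose a smooth positive $k$ on $\mathbb R$ with $k\le f/(2F)$ on $(0,1]$ and equality on $[\delta,1]$. This is possible because $f/(2F)$ is bounded away from zero. Let $v$ be given by Claim 2. By (5), $\min A\to\infty$ as $\eta\to0$, and $A_t>0$ for small $\eta$.

Let $h$ be smooth and nonincreasing on $(0,\infty)$, equal to $s^{-2}$ near zero and to zero on $[\delta,\infty)$. Put $\beta(s)=\exp(-\int_s^\delta h)$ for $s>0$ and $\beta(s)=0$ for $s\le0$. Then $\beta$ is smooth, nondecreasing, and equal to one on $[\delta,\infty)$. Define
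$$b(x,t)=\beta(x-t)\,v(x,t).$$
For $x>t$ we have $b_x/b=A(x,t)+h(x-t)$. This gives properties 1 and 2 for small $\eta$.

For property 3, fix $(x,t)\in T^2$ and consider two functions of $y\in(x,2]$:
$$\Phi(y)=k(m)\int_x^yv(s,t)\,ds-v(x,t),\qquad\Delta(y)=y-x-\eta\,G(\hat\pi(x,y),t).$$
Both vanish at $y=Y$. Both are strictly increasing once $\eta$ is small, uniformly in $(x,t)$. Indeed, $\Delta'=1+O(\eta)$. Also $v(y,t)\ge(\min A)\int_x^yv\,ds$, so the logarithmic derivative of the first term of $\Phi$ is at least $\min A-\max_{[0,2]}|k'|/(2k)>0$. Hence $\Phi$ and $\Delta$ have the same sign.

If $x=t$, then $B>0$ directly from (1). If $t<x<y\le1$, the choice of $k$ and the monotonicity of $\beta$ give
$$B(x,y,t)\ge F(m)\,\beta(x-t)\,\Phi(y),$$
with equality when $x\ge t+\delta$. Property 3 follows. ∎

**Theorem 1.** *If $\tau_t<0$ and (2) holds on the compact set $D$, some admissible $u$ has, at each $\mathbf t\in D$, exactly one equilibrium for each solution $z\in(t_l,t_r)$ of $\tau(z,t_l)=t_r$, and no others.*

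*Proof.* By (2) and compactness, there is $\delta>0$ such that every $\mathbf t\in D$ has $t_r-t_l>4\delta$ and
$$\tau(z,t_l)<t_r\ \text{ for }z\in[t_l,t_l+2\delta],\qquad\tau(z,t_l)>t_r\ \text{ for }z\in[t_r-2\delta,t_r].\tag{12}$$

Apply Lemma 1 to $F$ and $G=e^\tau$ to obtain $b$. Apply it with the same $\eta$ to $\tilde F$ and $\tilde G(z,t)=e^{1-t}$ to obtain $\tilde b$. We take $\eta$ small enough that $3\eta<\delta$, that $3\eta\max f<1$, and that
$$y-x-\eta e^{\tau(\pi(x,y),t)}\quad\text{is strictly decreasing in }x\in[0,y)\text{ for all }y,t\in T.\tag{13}$$
Define $u$ by
$$u(t,t)=0,\qquad u_x(x,t)=\tilde b(1-x,1-t)-b(x,t).$$

*The function $u$ is admissible.* It is smooth. By property 1, $u_x$ is strictly decreasing in $x$, and it vanishes at $x=t$. So $u(\cdot,t)$ is strictly concave with its peak at $t$.

For $t\le x<y$, equation (1) and property 1 give
$$\frac{\partial^2U_t}{\partial x\,\partial y}=\frac{f'(m)}4\int_x^yb\,ds+\frac{f(m)}2\big(b(y,t)-b(x,t)\big)>\frac{f'(m)+\lambda f(m)}4\int_x^yb\,ds\ge0.$$
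Integrating over $[x,x']\times[y,y']$ gives the first half of SSCP.

Let $t<t'\le x<x'<y$. By property 2, the ratio $b(s,t')/b(s,t)$ is strictly increasing in $s>t'$. Its average with weights $b(s,t)$ is therefore larger on $[x',y]$ than on $[x,y]$:
$$\frac{\int_{x'}^yb(s,t')\,ds}{\int_{x'}^yb(s,t)\,ds}>\frac{\int_x^yb(s,t')\,ds}{\int_x^yb(s,t)\,ds}.$$
Rearranged, this is the first half of SLS. The second halves of both assumptions follow in the same way from $\tilde b$.

*Every equilibrium gives a solution.* Fix $\mathbf t\in D$. Let $(x,y)$ be an equilibrium, with $g=y-x$ and $z=\pi(x,y)$. By (RZ1), $t_l\le x<z<y\le t_r$. Neither candidate gains by moving slightly toward the other, so property 3 and its mirror image give
$$g\le\eta e^{\tau(z,t_l)},\qquad g\le\eta e^{t_r}.\tag{14}$$
In particular, $g<\delta$.

If $z\ge t_l+2\delta$, then $x>t_l+\delta$, and the first-order condition of $l$ makes the first inequality an equality. Likewise, the second is an equality if $z\le t_r-2\delta$.

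Suppose that $z<t_l+2\delta$. Then the second inequality in (14) is an equality, so $t_r\le\tau(z,t_l)$, contrary to (12). If $z>t_r-2\delta$, the first is an equality, so $\tau(z,t_l)\le t_r$, again contrary to (12). Hence both are equalities:
$$\tau(z,t_l)=t_r,\qquad g=\eta e^{t_r}.$$
For this $g$, the function $x\mapsto\pi(x,x+g)$ has derivative $1-gf(x+g/2)>0$. So $z$ determines the equilibrium.

*Every solution gives an equilibrium.* Let $z\in(t_l,t_r)$ satisfy $\tau(z,t_l)=t_r$, and put $g=\eta e^{t_r}$. By (12), $t_l+2\delta<z<t_r-2\delta$. The intermediate value theorem gives $x\in(z-g,z)$ with $\pi(x,x+g)=z$. Let $y=x+g$. Then $x>t_l+\delta$ and $y<t_r-\delta$.

The expression in (13) vanishes at $(x,y,t_l)$. By property 3, $\partial U_{t_l}(x',y)/\partial x'$ is therefore positive for $x'\in[t_l,x)$ and negative for $x'\in(x,y)$. So $x$ maximizes $U_{t_l}(\cdot,y)$ on $[t_l,y)$.

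A best response on all of $T$ exists, because
$$U_{t_l}(x',y)=u(y,t_l)+P(x',y)\big(u(x',t_l)-u(y,t_l)\big)$$
is continuous in $x'$, including at $x'=y$. By (RZ1) it lies in $[t_l,y)$, so it is $x$. The mirror image of this argument, with $y'-x-\eta e^{t_r}$ in place of the expression in (13), shows that $y$ is the best response to $x$. ∎

**Corollary 1.** *Any nonempty compact subset of $(t_l,t_r)$ can be $Z(\mathbf t)$, and finitely many distinct $z^i\in(t_l^i,t_r^i)$ can all be equilibrium expected policies.*

*Proof.* (a) Let $S$ be the given set. Like any closed set, it is the zero set of a smooth function $\zeta\ge0$ on $\mathbb R$. Apply Theorem 1 with $D=\{\mathbf t\}$ and
$$\tau(z,t)=t_l+t_r-t+(z-\min S)\,\zeta(z).$$
Condition (2) holds, and $\tau(z,t_l)=t_r$ exactly when $z\in S$.

(b) Since the $z^i$ are distinct, there is a smooth $\zeta>0$ on $\mathbb R$ with $\zeta(z^i)=(t_r^i-z^i)/(z^i-t_l^i)$. The function $\tau(z,t)=z+\zeta(z)(z-t)$ has $\tau_t<0$, satisfies (2) at every pair, and has $\tau(z^i,t_l^i)=t_r^i$. Apply Theorem 1 with $D=\{\mathbf t^1,\dots,\mathbf t^n\}$. ∎

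**Theorem 2.** *On a compact convex $D\subset\mathcal T$, every smooth $\Pi$ with positive partial derivatives and $t_l<\Pi<t_r$ is the expected policy of the unique equilibrium, for some admissible $u$.*

*Proof.* We first extend $\Pi$ to the plane. Choose a compact convex neighborhood $V$ of $D$ in $\mathbb R^2$ on which both partial derivatives of $\Pi$ are at least some $a>0$. Since $V$ is convex, $W(\mathbf t)=\Pi(\mathbf t)-a(t_l+t_r)$ is nondecreasing on $V$. Extend $W$ to a bounded nondecreasing function on $\mathbb R^2$ by the formula
$$\max\Big\{\min_VW,\ \sup\{W(\mathbf s):\mathbf s\in V,\ \mathbf s\le\mathbf t\}\Big\},$$
where $\sup\emptyset=-\infty$.

Let $W_\sigma$ be the convolution of this extension with a smooth probability density supported in the ball of radius $\sigma$. It is smooth and nondecreasing. As $\sigma\to0$, it converges to $W$ in $C^1$ on compact subsets of the interior of $V$. Take a smooth $\chi$ that equals one on $D$ and has compact support in that interior, and set
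$$\hat\Pi=a(t_l+t_r)+W_\sigma+\chi\,(W-W_\sigma).$$
This function is smooth and equals $\Pi$ on $D$. For small $\sigma$, both of its partial derivatives are at least $a/2$ on $\mathbb R^2$.

The equation $\hat\Pi(t,\tau(z,t))=z$ now defines a smooth $\tau$ on $\mathbb R^2$ with $\tau_t<0$. For $\mathbf t\in D$, the difference $\tau(z,t_l)-t_r$ has the sign of $z-\Pi(\mathbf t)$. Hence (2) holds, and $\Pi(\mathbf t)$ is the only solution of $\tau(z,t_l)=t_r$. Theorem 1 completes the proof. ∎

For $0<\varepsilon<1$, let $D_\varepsilon=\{\mathbf t\in\mathcal T:t_r-t_l\ge\varepsilon\}$. This set is compact and convex.

**Claim 3.** *Let $W$ be continuous and nondecreasing on $\mathbb R^2$, with $t_l\le W\le t_r$ on $D_\varepsilon$, and let $0<\alpha<1$. Then $\Pi_0=(1-\alpha)W+\alpha\bar t$ is a uniform limit on $D_\varepsilon$ of functions that satisfy the hypotheses of Theorem 2. These can be chosen to agree with $\Pi_0$ on any given finite subset of $D_\varepsilon$.*

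*Proof.* On $D_\varepsilon$ we have $t_l+\alpha\varepsilon/2\le\Pi_0\le t_r-\alpha\varepsilon/2$. The convolutions $\Pi_\sigma$ of $\Pi_0$, defined as above, are smooth, have partial derivatives at least $\alpha/2$, and converge to $\Pi_0$ uniformly on $D_\varepsilon$.

For each given point $\mathbf t^i$, fix a smooth $\chi_i$ that equals one there and zero at the other given points. The correction $\sum_i(\Pi_0-\Pi_\sigma)(\mathbf t^i)\,\chi_i$ tends to zero in $C^1(D_\varepsilon)$. Adding it to $\Pi_\sigma$ gives the required functions for small $\sigma$. ∎

**Corollary 2.** *For finite data with distinct $z^i$, statements (a)-(d) are equivalent.*

*Proof.* Statement (c) implies (a) and (b). Each of these implies (d), by (RZ1), (RZ3) and the distinctness of the $z^i$.

Assume (d). For small $\alpha>0$, the numbers $w^i=(z^i-\alpha\bar t^{\,i})/(1-\alpha)$ satisfy the same strict inequalities as the $z^i$. For $\Lambda\ge1$ define
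$$W(\mathbf t)=\max\Big\{t_l,\ \max_i\big[w^i-\Lambda(t_l^i-t_l)^+-\Lambda(t_r^i-t_r)^+\big]\Big\}.$$
This function is continuous and nondecreasing, and $t_l\le W\le t_r$ on $\mathcal T$.

At $\mathbf t^j$, the terms with $\mathbf t^i\le\mathbf t^j$ equal $w^i\le w^j$, and the others are below $w^j$ once $\Lambda$ is large. So $W(\mathbf t^j)=w^j$, and the function $\Pi_0$ of Claim 3 has $\Pi_0(\mathbf t^j)=z^j$. Choose $\varepsilon$ so that $D_\varepsilon$ contains every $\mathbf t^j$. Claim 3 and Theorem 2 give (c). ∎

**Corollary 3.** *Every continuous nondecreasing $\Pi$ on the closure of $\mathcal T$ with $t_l\le\Pi\le t_r$ can be realized within $\varepsilon$ on all of $\mathcal T$.*

*Proof.* We may assume $\varepsilon<1$. Extend $\Pi$ to a continuous nondecreasing $W$ on $\mathbb R^2$ by projecting each coordinate onto $T$ and then sorting the two coordinates. Claim 3 with $\alpha=\varepsilon/2$, together with Theorem 2, gives an admissible $u$ with the required property on $D_\varepsilon$. Outside $D_\varepsilon$, both $\Pi(\mathbf t)$ and $Z(\mathbf t)$ lie in $[t_l,t_r]$, whose length is less than $\varepsilon$. ∎

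**Proposition 2.** *If $u(x,t)=-c(|x-t|)$ is admissible, then $z-\mu$ has the sign of $\bar t-\mu$ for every $z\in Z(\mathbf t)$.*

*Proof.* Let $(x,y)$ be an equilibrium and let $g=y-x$. For $0<a\le1-g$ put
$$J(a)=\frac{c(a+g)-c(a)}{c'(a)}=R_{1-g-a}(1-g,1).$$
By Claim 1, $J$ is strictly decreasing. That claim and its mirror image also give
$$J(x-t_l)=\frac{2F(m)}{f(m)},\qquad J(t_r-y)=\frac{2(1-F(m))}{f(m)}.$$
So $m-\mu$ has the sign of $(t_r-y)-(x-t_l)=2(\bar t-m)$. This step is Farber's (1980) comparison of winning probabilities, applied to spatial preferences. The sum $\bar t-\mu$ of $m-\mu$ and $\bar t-m$ shares their sign. It remains to show that $\pi(x,y)-\mu$ has the sign of $m-\mu$.

If $m=\mu$, each candidate wins with probability one half and $\pi(x,y)=\mu$. Suppose that $m>\mu$. If $x\ge\mu$, then $\pi(x,y)>\mu$. If $x<\mu$, the platform $y'=2\mu-x$ lies in $(x,y)$, and (RZ2) gives $\pi(x,y)>\pi(x,y')=\mu$. The case $m<\mu$ is the mirror image. ∎

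**Corollary 4.** *If both expressions in (3) are positive on a compact convex $D\subset\mathcal T$, the two models have the same expected policy on $D$ for some admissible $u$, and the equilibrium with commitment is unique.*

*Proof.* The function $\Pi(\mathbf t)=t_r-(t_r-t_l)F(\bar t)$ equals $\pi(t_l,t_r)$ on $D$ and extends smoothly to a neighborhood of $D$. On $D$ it lies strictly between $t_l$ and $t_r$, and its partial derivatives are the expressions in (3). Apply Theorem 2. ∎
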